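# When Clipping and Noise Sharpen the Model: An Exact Phase Transition in Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning with client-level differential privacy is observed to end in sharp regions of the loss, and this has been attributed to clipping and noise acting together. We prove this for two-layer networks and find the exact threshold in the linear case. Let $a$ be the longest step that clipping allows, $s$ the noise level, and $\rho$ the radius of a sharpness-aware perturbation. For a two-layer linear network with square loss, sharpness is comparable to the squared weight norm, whose growth is governed by
$$\Gamma=s^2D-a^2-2a\rho .$$
The integer $D$ is an explicit function of the layer sizes and can be far smaller than the number of parameters. If $\Gamma>0$, then with one local step the expected squared norm after $T$ rounds is at least $\Gamma T-O(1)$, for every dataset and every perturbation rule. Versions of this bound hold for ReLU networks and for DP-FedPGN. The bound is exact. When clients share an input covariance, DP-FedAvg and its worst-case sharpness-aware variant converge to a stationary law if $\Gamma<0$. If $\Gamma>0$, their rescaled squared norm converges to a squared Bessel process of dimension $\Gamma/s^2$. No learning rate or noise level is sent to zero.

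**Index Terms.** Federated learning, differential privacy, sharpness, gradient clipping, phase transition.

## I. Introduction

Federated learning (FL) with client-level differential privacy (CL-DPFL) protects participants by two operations. Each update is clipped to a fixed norm, and Gaussian noise is added to the average [1]. Models trained this way have been found to lie in sharper regions than non-private ones [2]–[4].

Liu et al. [3] conclude from experiments that the two operations cause this jointly, and that the sharpness accounts for the lost accuracy. Their method DP-FedPGN, like DP-FedSAM [2], responds by evaluating gradients at points displaced by a radius $\rho$, as in sharpness-aware minimization (SAM) [5]. The two methods choose different directions for this displacement.

### A. Motivation

Existing theory does not predict the sharpening. Label noise flattens minima [6], and so do normalized gradient steps, which are the extreme form of clipping [7]. Experiments with private optimizers also give mixed results [8]. Three questions therefore remain:

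1. When do clipping and noise sharpen the model?
2. How fast do they sharpen it?
3. Can a better perturbation direction prevent it?

We answer all three for two-layer linear networks, which have the same parameterization as matrix factorization and low-rank adapters. Noise drives the two layers out of balance at a constant rate. Gradient steps can restore balance only at second order in their length, and clipping bounds that length. The outcome is decided by comparing the two rates.

### B. Contributions

- **Sharpening for every perturbation rule.** If $\Gamma>0$, the expected sharpness and the expected loss grow at least linearly in the number of rounds (Theorem 1). The bound is non-asymptotic and allows arbitrary heterogeneity. It extends to ReLU networks and to the momentum of DP-FedPGN.
- **The exact threshold and limit law.** For every shape of linear network, we prove a matching upper bound, stability below the threshold, and a diffusion limit above it (Theorems 2 and 3). For DP-FedAvg with noise multiplier $\sigma$ and $S$ clients per round, the threshold is $\sigma^2D=S^2$.
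- **The critical radius.** For heterogeneous least-squares clients, we determine to within $a/2$ the smallest radius that prevents sharpening. A purely local perturbation achieves it.

## II. Related Work

**• CL-DPFL and private training dynamics.** The evidence for sharpening in [2]–[4] is experimental, and the analysis in [3] bounds gradient norms, not curvature. Sander et al. [9] study the implicit bias of noisy SGD, mainly without clipping. Continuous-time models of clipped and private SGD appear in [10], [11]. We know of no earlier result that gives a threshold or a rate for sharpening.

**• Flat minimization.** Limit theorems along manifolds of minima are known for SGD [6], normalized gradient descent [7] and SAM [12]. They let the step size vanish and follow the iterate in a bounded region. Here the step size is fixed, and the iterate may escape to infinity along a singular cone.

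**• Balance between layers.** Gradient flow conserves the imbalance between layers [13], [14]. Finite steps [15], [16], SAM [17] and gradient noise [18] are known to break this law. These are the closest earlier works, and the identity in Lemma 2(a) is of the kind they use. Eigenvalue repulsion under Gaussian noise is classical [19], as are Bessel limits of Markov chains [20]. What is new here is a pair of spectral functions of the imbalance that give matching lower and upper bounds.

## III. Federated Learning Settings

### A. FL Problem Setup

There are $N$ clients with losses $F_i$, and $F=\frac1N\sum_iF_i$. The model is $x=(U,V)$, with $U\in\mathbb R^{m\times q}$ and $V\in\mathbb R^{m\times p}$, so it has $d=m(p+q)$ parameters. The *linear network* maps an input $X\in\mathbb R^p$ to $U^\top VX$. The *ReLU network* maps it to $U^\top(VX)_+$.

The *sharpness* is $\Lambda(x)=\lambda_{\max}(\nabla^2F(x))$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The initial model $x_0$ is deterministic.

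### B. Differential Privacy

Each round, $S$ clients clip their updates to norm $C$. The average receives Gaussian noise of standard deviation $\sigma C/S>0$, and the server applies it with learning rate $\gamma$. Put
$$a=\gamma C,\qquad s=a\sigma/S,\qquad P=a^2+2a\rho .$$

A *loss gradient at $y$* is the gradient at $y$ of any differentiable function of the network's outputs on finitely many inputs. For ReLU, any convention at the kink is allowed. Scalar multiples of loss gradients are again loss gradients.

**Definition 1 (Clip-and-noise method).** This is a recursion
$$x_{t+1}=x_t-b_t+s\xi_t,\qquad b_t=\sum_jg_{tj},\tag{1}$$
where $g_{tj}$ is a loss gradient at $x_t+\delta_{tj}$. The noise $\xi_t\sim\mathcal N(0,I_d)$ is independent of the past and of all $g_{tj},\delta_{tj}$. The *power* of round $t$ is
$$P_t=\|b_t\|^2+2\sum_j\|g_{tj}\|\,\|\delta_{tj}\| .$$
In a *one-step method of radius $\rho$* there are $S$ terms, with $\|g_{tj}\|\le a/S$ and $\|\delta_{tj}\|\le\rho$. Hence $P_t\le P$.

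One-step methods may use mini-batches and any choice of clients. Their perturbations may be local, global or stale, and may even be computed from all the data without privacy.

## IV. The Sharpening Mechanism

### A. Discussion

The *imbalance* is the symmetric matrix
$$Q(x)=VV^\top-UU^\top .$$
Loss gradients leave $Q$ unchanged to first order, so the step $b_t$ changes it by at most $P_t$ in nuclear norm. Noise shifts every eigenvalue of $Q$ by $s^2(p-q)$ and also makes the eigenvalues repel each other.

We track the sum of the top $j_+$ eigenvalues minus the sum of the bottom $j_-$. For the best choice of $j_\pm$, noise raises this quantity by at least $s^2D$ per round in expectation, where
$$D=\max\big\{\,j_+(m+p-q-j_+)+j_-(m+q-p-j_-)\,\big\}.\tag{2}$$
The maximum is over integers $0\le j_+\le p$ and $0\le j_-\le q$ with $j_++j_-\le m$. Maximizing the two parabolas gives Table I.

**Table I. The dimension that governs sharpening.**

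| Shape | Maximizer $(j_+,j_-)$ | $D$ |
|---|---|---|
| $m\le\lvert p-q\rvert$ | $(m,0)$ or $(0,m)$ | $m\lvert p-q\rvert$ |
| $\lvert p-q\rvert\le m\le p+q$ | $\frac{m\pm(p-q)}2$, rounded to sum to $m$ | $\big\lfloor\frac{m^2+(p-q)^2}2\big\rfloor$ |
| $m\ge p+q$ | $(p,q)$ | $d-2pq$ |

For a square low-rank factorization, $D=\lfloor m^2/2\rfloor$ whatever the layer size. Comparison with the formulas of Aoyagi and Watanabe [21] shows that $(d-D)/4$ is the Bayesian learning coefficient of reduced-rank regression at true rank zero. The proofs do not use this fact.

### B. The Extremal Method

The following one-step method attains our lower bound.

> **Algorithm 1.** In each round:
> 1. Sample $S$ clients uniformly.
> 2. Each sampled client takes $\delta_i\in\arg\max_{\|\delta\|\le\rho}F_i(x+\delta)$, by a fixed measurable rule.
> 3. It computes $b_i=\gamma\,\mathrm{clip}_C\big(\eta\nabla F_i(x+\delta_i)\big)$, where $\eta>0$ is the local learning rate.
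> 4. With $b=\frac1S\sum_ib_i$, the server sets $x\leftarrow x-b+s\xi$.

For $\rho=0$ this is DP-FedAvg with one full-batch local step. For $\rho>0$ it is one-step DP-FedSAM with the inner maximization solved exactly.

## V. Theoretical Analysis

**Assumption 1 (Least squares).** The network is linear and $F_i(x)=\frac12\|\mathcal L_i(U^\top V)-y_i\|^2$, where each linear map $\mathcal L_i$ is injective.

**Assumption 2 (Common inputs).** All $\mathcal L_i$ are equal. The targets $y_i$ are arbitrary.

**Assumption 3 (ReLU regression).** The network is ReLU and $F(x)=\frac1{2n}\sum_{l=1}^n\|U^\top(VX_l)_+-Y_l\|^2$. The origin lies in the interior of the convex hull of the $X_l$.

Up to additive constants, Assumption 1 covers regression on local data with invertible input second moments. Assumption 2 holds when those moments agree.

Constants $c,K>0$ may change from line to line. They depend only on the data, the dimensions, $x_0$ and the hyperparameters. All proofs are in the Appendix.

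**Lemma 1.** Let $x_T$ follow (1), with $T\ge1$. Under Assumption 1,
$$c\|x\|^2\le\Lambda(x)\le K(1+\|x\|^2),\qquad \mathbb EF(x_T)\ge c\,\mathbb E\|x_T\|^2 .$$
Under Assumption 3, $\Lambda(x)\ge c\|V\|^2$ almost everywhere, and $\mathbb EF(x_T)\ge c\,\mathbb E\|V_T\|^2$.

It therefore suffices to study the weight norm. If $p=q$ and every $\mathcal L_i$ is the identity, then $\operatorname{tr}\nabla^2F(x)=p\|x\|^2$ exactly.

### A. Sharpening Results

**Theorem 1 (Lower bound for every method).** For the linear network, arbitrary losses, and every clip-and-noise method,
$$\mathbb E\|x_T\|^2\ \ge\ s^2DT-\sum_{t<T}\mathbb EP_t-\|x_0\|^2 .\tag{3}$$
For a one-step method of radius $\rho$, the right side is at least $\Gamma T-\|x_0\|^2$, where
$$\Gamma=s^2D-P=a^2\Big(\frac{\sigma^2D}{S^2}-1-\frac{2\rho}a\Big).$$
For such a method and any $k>1$, with probability at least $1-k^{-2}$,
$$\|x_T\|^2\ge\Gamma T-\|x_0\|^2-2ks\sqrt T\big(\|x_0\|+aT+s\sqrt{dT}\big).\tag{4}$$
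For the ReLU network, the same statements hold with $\|V_T\|^2$ on the left and $m(p-q)$ in place of $D$.

Three consequences follow from the proof.

- The proof bounds a function of $Q(x_T)$, which gradient flow conserves. The bounds therefore persist if the linear network is afterwards trained by noiseless gradient flow. The minimum it reaches is sharp as well.
- The bounds on weight norms also hold when $(U,V)$ is one block of a larger model, such as a low-rank adapter.
- Inequality (3) allows several local steps. If every local SGD or SAM path has length at most $\ell$, then $P_t\le a^2+2\gamma\ell(\ell+\rho)$.

With one local step and zero initial momentum, DP-FedPGN [3] takes the form
$$x_{t+1}=x_t+v_{t+1},\qquad v_{t+1}=(1-\beta)v_t+\beta(-b_t+s\xi_t),\qquad v_0=0 .$$
Here $b_t$ is as in a one-step method of radius $\rho$. The scales are $a=\gamma C/(\eta\beta)$, with $\gamma$ as defined in [3], and $s=a\sigma/S$.

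**Corollary 1.** For DP-FedPGN on the linear network,
$$\liminf_{T\to\infty}\frac{\mathbb E\|x_T\|^2}T\ \ge\ \Gamma-\frac{2a(1-\beta)}\beta\big(a+s\sqrt{\beta d}\big).$$
The ReLU version holds with the substitutions in Theorem 1.

The correction is linear in $s$, while the noise term of $\Gamma$ is quadratic. Momentum can therefore move the threshold but cannot remove it when $D>0$.

### B. Convergence Results

Let $\Gamma_*=\Gamma$ if Assumption 2 holds, and $\Gamma_*=s^2D-2a\rho$ otherwise.

**Theorem 2 (Matching upper bound and stability).** Under Assumption 1, Algorithm 1 satisfies
$$\limsup_{T\to\infty}\frac{\mathbb E\|x_T\|^2}T\le\max\{\Gamma_*,0\}.$$
If $\Gamma_*<0$, the law of $x_T$ converges in total variation to a unique stationary law, so the sharpness is bounded in probability. In particular, under Assumptions 1 and 2,
$$\lim_{T\to\infty}\frac{\mathbb E\|x_T\|^2}T=a^2\max\Big\{\frac{\sigma^2D}{S^2}-1-\frac{2\rho}a,\ 0\Big\}.\tag{5}$$

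**Theorem 3 (Limiting diffusion).** Suppose Assumptions 1 and 2 hold and $\Delta=\Gamma/s^2>0$. For Algorithm 1, the finite-dimensional distributions of $\tau\mapsto\|x_{\lfloor T\tau\rfloor}\|^2/(s^2T)$ converge to those of the squared Bessel process
$$dY=\Delta\,d\tau+2\sqrt{|Y|}\,dB,\qquad Y_0=0 .$$
In particular, $\|x_T\|^2/(s^2T)$ converges in law to $\chi^2_\Delta$, and $\Lambda(x_T)$ is of exact order $T$ in probability.

These results confirm, in this model, that the effect is a joint one. Take $\rho=0$ and Assumption 2. Any noise level $s$ is stable under loose enough clipping, and any clipping level $a$ is stable under weak enough noise. Linear sharpening occurs exactly when $s^2D>a^2$. Since $s/a=\sigma/S$, tuning $\gamma$, $\eta$ or $C$ cannot change the phase.

The results also locate the critical radius, without Assumption 2. Put
$$\rho_c=\frac{a\sigma^2D}{2S^2}.$$
If $\rho<\rho_c-a/2$, every one-step method sharpens without bound in expectation. If $\rho>\rho_c$, the local perturbation of Algorithm 1 is stable. Thus a global perturbation can lower the required radius by at most $a/2$.

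A server-side operation outside Definition 1 avoids the threshold. Refactoring by a singular value decomposition has been used for private adapters in [22], and it costs no privacy.

**Proposition 1.** Let Assumption 1 hold. Suppose that before each round of Algorithm 1, the server replaces $x$ by a pair with the same product $U^\top V$ and with $Q=0$. Then the rebalanced iterates satisfy $\sup_T\mathbb E\Lambda(x_T)<\infty$, for all $s>0$ and $\rho\ge0$.

### C. Privacy Analysis

With full participation, $T$ rounds of Algorithm 1 are $(\alpha,\alpha\mu^2/2)$-Rényi private with respect to zeroing one client's updates, where $\mu=\sqrt T/\sigma$ [23]. The condition $\Gamma>0$ becomes
$$N\mu<\sqrt{\frac{TD}{1+2\rho/a}} .$$
Apart from the terms containing $x_0$, the fluctuation in (4) is a fraction $2k(N\mu+\sqrt d)/D$ of $s^2DT$. So when $N\mu+\sqrt d\ll D$ and $\Gamma$ is comparable to $s^2D$, sharpening occurs with high probability within a fixed privacy budget. Theorems 2 and 3 instead fix $\sigma$ and let $T$ grow.

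For the values $\sigma=0.8$ and $S=50$ used in [3], the threshold at $\rho=0$ is $D\approx3906$.

## VI. Conclusion

For two-layer linear networks, private federated training undergoes a phase transition at $s^2D=a^2+2a\rho$. Above it, no perturbation rule prevents the sharpness from growing linearly. Below it, worst-case local perturbations give a stable algorithm when clients share an input covariance.

The exact law is proved for square loss, one local step and a fixed clipping threshold. For ReLU networks and for several local steps we prove only lower bounds. Deep networks, median clipping and Laplacian smoothing, all used in the experiments of [3], remain open.

## Appendix

### A. Main Lemmas

Write $z_t=x_t-b_t$. Let $\mathbb E_t$ denote expectation conditional on everything chosen before $\xi_t$. Let $Q(x,y)$ be the symmetric bilinear map with $Q(x,x)=Q(x)$. By Cauchy–Schwarz, $\|Q(x,y)\|_*\le\|x\|\|y\|$.

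*Proof of Lemma 1.* In both cases $F$ is a nonnegative quadratic in $U$, whose Hessian $H_U$ depends only on $V$.

Under Assumption 1, injectivity gives $\lambda_{\max}(H_U)\ge c\|V\|^2$, and the same holds with the layers exchanged. The upper bound holds because $F$ is a quartic polynomial.

Under Assumption 3, $\frac1n\sum_l\langle v,X_l\rangle_+\ge c\|v\|$ for all $v$. Therefore
$$\lambda_{\max}(H_U)\ge\Big\|\frac1n\sum_l(VX_l)_+\Big\|^2\ge c^2\|V\|^2 .$$

Averaging over the last noise added to $U$ gives $\mathbb EF(x_T)\ge\frac{s^2}2\mathbb E\operatorname{tr}H_U$. In the linear case the same argument applies to $V$. ∎

**Lemma 2.** (a) For the linear network,
$$Q(z_t)-Q(x_t)=\Xi_t:=Q(b_t)+2\sum_jQ(\delta_{tj},g_{tj}),\qquad\|\Xi_t\|_*\le P_t .$$
For the ReLU network, the identity holds after taking traces.

(b) For every $x$, $\ 2\|U^\top V\|_*\le\|x\|^2\le\|Q(x)\|_*+2\|U^\top V\|_*$.

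*Proof.* (a) In the linear case, a loss gradient at $y=(U,V)$ has the form $g=(VE^\top,UE)$ with $E\in\mathbb R^{q\times p}$. Substitution gives $Q(y,g)=0$. Hence $Q(x_t,g_{tj})=-Q(\delta_{tj},g_{tj})$, and expanding $Q(x_t-b_t)$ proves the claim.

For ReLU, the output is positively homogeneous of degree one in each layer. So $\langle V,g_V\rangle=\langle U,g_U\rangle$, that is, $\operatorname{tr}Q(y,g)=0$.

(b) The left inequality follows from $\|U^\top V\|_*\le\|U\|\|V\|$. For positive semidefinite $M_1,M_2$, the Powers–Størmer inequality [24] states that $\|M_1^{1/2}-M_2^{1/2}\|^2\le\|M_1-M_2\|_*$. Apply it to $VV^\top$ and $UU^\top$, and use
$$\operatorname{tr}(M_1^{1/2}M_2^{1/2})\le\|M_1^{1/2}M_2^{1/2}\|_*=\|U^\top V\|_* .\qquad∎$$

**Lemma 3.** Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $Q(x)$. Let $n_k$ be the diagonal entries of $VV^\top+UU^\top$ in a corresponding orthonormal eigenbasis. Then $n_k\ge|\lambda_k|$, with equality if $U^\top V=0$. If $g$ is smooth and $h=g'$, the Laplacian in $x$ satisfies
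$$\tfrac12\operatorname{Lap}\operatorname{tr}g(Q)=(p-q)\sum_kh(\lambda_k)+\sum_{k<l}\frac{h(\lambda_k)-h(\lambda_l)}{\lambda_k-\lambda_l}(n_k+n_l)+2\sum_kh'(\lambda_k)n_k .\tag{6}$$
At equal eigenvalues the quotient is read as $h'$.

*Proof.* We have $VV^\top+UU^\top\succeq\pm Q$. If $U^\top V=0$, the two summands have orthogonal ranges, so their sum is $|Q|$.

Half the Laplacian is the mean of the second-order Taylor term in a standard Gaussian direction $\xi$. Write $Q(x+\xi)=Q+H+Q(\xi)$, with $H=2Q(x,\xi)$. Then $\mathbb EQ(\xi)=(p-q)I$. In the eigenbasis, $\mathbb EH_{kl}^2=n_k+n_l$ for $k\ne l$, and $\mathbb EH_{kk}^2=4n_k$. The second-order term of $\operatorname{tr}g$ is
$$\langle h(Q),Q(\xi)\rangle+\frac12\sum_{k,l}\frac{h(\lambda_k)-h(\lambda_l)}{\lambda_k-\lambda_l}H_{kl}^2 .$$
Taking expectations gives (6). ∎

For $A_1,\dots,A_m\in\mathbb R$, define the convex function
$$\mathcal D(A_1,\dots,A_m)=(p-q)\sum_kA_k+\sum_{k<l}|A_k-A_l| .$$
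If $j_+$ entries equal $1$, $j_-$ entries equal $-1$, and the rest vanish, then $\mathcal D$ equals the expression maximized in (2).

Fix the maximizer from Table I. Let $A_1\ge\dots\ge A_m$ be the corresponding entries, and let $\mathcal A$ be the set of symmetric matrices with this spectrum. Define
$$\Psi(x)=\sum_kA_k\lambda_k=\max_{A\in\mathcal A}\langle A,Q(x)\rangle .$$
Then $|\Psi(x)|\le\|x\|^2$, and $\|\nabla\Psi(x)\|\le2\|x\|$ almost everywhere. By Lemma 2, $|\Psi(z_t)-\Psi(x_t)|\le P_t$.

**Lemma 4.** For every $x$, $\ \mathbb E\Psi(x+s\xi)\ge\Psi(x)+s^2D$.

*Proof.* On an open set of full measure, $A_k\ne A_l$ implies $\lambda_k\ne\lambda_l$. Indeed, if $m\le p+q$, the discriminant of $Q(x)$ is a nonzero polynomial, as a diagonal example shows. If $m>p+q$, the matrix $[V\ U]$ generically has full column rank. Then $Q$ has exactly $p=j_+$ positive and $q=j_-$ negative eigenvalues.

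Near a point of this set, $\Psi=\operatorname{tr}g(Q)$ for a smooth $g$ with $g(\lambda)=A_k\lambda$ near $\lambda_k$. Since $n_k+n_l\ge|\lambda_k-\lambda_l|$, formula (6) gives
$$\tfrac12\operatorname{Lap}\Psi\ge\mathcal D(A_1,\dots,A_m)=D .$$

The function $\Psi+\|x\|^2$ is a maximum of nonnegative quadratic forms, so it is convex. Its distributional Laplacian is therefore a nonnegative measure. The exceptional null set thus carries no negative mass, and $\operatorname{Lap}\Psi\ge2D$ as a distribution on all of $\mathbb R^d$.

It follows that $\frac d{du}\mathbb E\Psi(x+\sqrt u\,\xi)\ge D$ for $u>0$. Integrate from $0$ to $s^2$. ∎

### B. Analysis of General Methods

*Proof of Theorem 1.* We may assume that all $\mathbb EP_t$ are finite. Lemmas 2 and 4 give
$$\mathbb E_t\Psi(x_{t+1})\ge\Psi(x_t)+s^2D-P_t .\tag{7}$$
Summing and using $|\Psi(x)|\le\|x\|^2$ proves (3).

For a one-step method, let $M_T=\sum_{t<T}\big(\Psi(x_{t+1})-\mathbb E_t\Psi(x_{t+1})\big)$. Then $\Psi(x_T)\ge\Psi(x_0)+\Gamma T+M_T$. By the Gaussian Poincaré inequality,
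$$\mathbb EM_T^2\le4s^2\sum_{t=1}^T\mathbb E\|x_t\|^2\le4s^2T\big(\|x_0\|+aT+s\sqrt{dT}\big)^2 .$$
Chebyshev's inequality gives (4).

For ReLU, repeat the argument with $\Psi=\operatorname{tr}Q\le\|V\|^2$. Noise increases its mean by exactly $s^2m(p-q)$. ∎

*Proof of Corollary 1.* The points $\bar x_t=x_t+\frac{1-\beta}\beta v_t$ satisfy $\bar x_{t+1}=\bar x_t-b_t+s\xi_t$. Unrolling the recursion for $v_t$ gives
$$(\mathbb E\|v_t\|^2)^{1/2}\le a+s\sqrt{\beta d}.$$
Each gradient is evaluated within distance $\rho+\frac{1-\beta}\beta\|v_t\|$ of $\bar x_t$. So $\bar x_t$ is a clip-and-noise method with
$$\mathbb EP_t\le P+\frac{2a(1-\beta)}\beta\big(a+s\sqrt{\beta d}\big).$$
Apply (3), and note that $\bar x_T-x_T$ is bounded in $L^2$. ∎

### C. A Lyapunov Function for Algorithm 1

Assumption 1 holds from now on. Put $f_i(x)=\mathcal L_i(U^\top V)$, with Jacobian $f_i'$, and let $r_i=f_i(x+\delta_i)-y_i$. Then
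$$b_i=w_i\,f_i'(x+\delta_i)^\top r_i,\qquad w_i=\min\Big\{\gamma\eta,\ \frac a{\|f_i'(x+\delta_i)^\top r_i\|}\Big\}.$$
Optimality of $\delta_i$ gives $\|r_i\|\ge\|f_i(x)-y_i\|$. It also gives $\delta_i=\rho b_i/\|b_i\|$ whenever $b_i\ne0$.

Let $\omega_i=w_i\|r_i\|^2$, and let $\bar\omega$ be its average over the sampled clients. Put $\pi(x)=\|U^\top V\|/(1+\|x\|)$.

**Lemma 5.** For every $x$ and every sample of clients,
$$\|x-b\|^2\le\|x\|^2-2\bar\omega+K,\qquad\omega_i\ge c\,\pi(x)-K .\tag{8}$$
Consequently,
$$\mathbb E\|x_{t+1}\|^2\le\mathbb E\|x_t\|^2-c\,\mathbb E\pi(x_t)+K,\qquad\mathbb E\|x_t\|^4\le K(1+t)^2 .\tag{9}$$

*Proof.* The map $f_i$ is homogeneous of degree two, so
$$\langle x+\delta_i,b_i\rangle=2w_i\langle r_i,r_i+y_i\rangle\ge\omega_i-\gamma\eta\|y_i\|^2 .$$
Since $\delta_i$ and $b_i$ are bounded, the first inequality follows.

Next,
$$\omega_i\ge\min\Big\{\gamma\eta\|r_i\|^2,\ \frac{c\|r_i\|}{1+\|x\|}\Big\},\qquad\|r_i\|\ge c\|U^\top V\|-K .$$
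These give the second inequality.

Adding the noise gives the first part of (9). It also gives $\mathbb E\|x_{t+1}\|^4\le\mathbb E\|x_t\|^4+K\mathbb E\|x_t\|^2+K$, which sums to the second part. ∎

The function $\Psi$ cannot be used for an upper bound, because its Laplacian is unbounded where eigenvalues collide. We replace its piecewise constant weights by weights that vary slowly on a logarithmic scale.

Fix $\zeta\in(0,1)$. *From here on, $c$ and $K$ do not depend on $\zeta$.* Let $\epsilon=\zeta^5/2$ and
$$h(\lambda)=\lambda(\lambda^2+\theta^2)^{(\epsilon-1)/2}.$$
Choose $\theta>0$ so small that $\theta^\epsilon\le\zeta/(2m)$ and, on $[0,1]$,
$$0\le h\le1,\qquad0\le\lambda h'(\lambda)\le\zeta,\qquad\lambda(1-h(\lambda))\le\zeta^5 .\tag{10}$$
The first condition holds because $h(\lambda)\le\lambda^\epsilon$. The second holds because
$$\lambda h'(\lambda)=\lambda(\theta^2+\epsilon\lambda^2)(\lambda^2+\theta^2)^{(\epsilon-3)/2}\le\theta^\epsilon+\epsilon .$$
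For the third, $\lambda h(\lambda)\to\lambda^{1+\epsilon}$ uniformly as $\theta\to0$, and $\lambda-\lambda^{1+\epsilon}\le\epsilon$.

Define
$$\Theta(Q,\nu)=\operatorname{tr}(Q^2+\theta^2\nu^2I)^{(1+\epsilon)/2}+\zeta\nu^{1+\epsilon},\qquad\Phi(x)=\Theta\big(Q(x),\|x\|^2\big).$$
The function $\Phi$ is smooth away from $0$ and homogeneous of degree $2+2\epsilon$. Hence it is $C^2$ everywhere. For $\nu>0$,
$$\partial_Q\Theta=(1+\epsilon)\nu^\epsilon h(Q/\nu),\qquad\zeta\le\frac{\partial_\nu\Theta}{(1+\epsilon)\nu^\epsilon}\le2\zeta .\tag{11}$$

**Lemma 6.** Suppose $\|x\|=1$ and $U^\top V=0$. Then:

(a) $\operatorname{Lap}\Phi(x)\le2(1+\epsilon)(D+K\zeta)$.

(b) For every $g=(VE^\top,UE)$, $\ \langle h(Q(x)),Q(g)\rangle\le-\|g\|^2+2\zeta^5\|E\|^2$.

*Proof.* (a) The term $\zeta\|x\|^{2+2\epsilon}$ contributes at most $K\zeta$.

Let $\phi(\lambda,u)=(\lambda^2+u^2)^{(1+\epsilon)/2}$. Then $|\phi_u|\le2u^\epsilon$ and $|\phi_{\lambda u}|,|\phi_{uu}|\le2u^{\epsilon-1}$. The first two derivatives of $u=\theta\|x\|^2$ are $O(\theta)$. So the terms of the Laplacian in which $u$ is differentiated contribute at most $K\theta^\epsilon\le K\zeta$.

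What remains is $2(1+\epsilon)$ times the right side of (6), with $n_k=|\lambda_k|\le1$. Write $h_k=h(\lambda_k)$.

- If $\lambda_k\lambda_l\le0$, the pair term equals $|h_k-h_l|$.
- If $\lambda_k\lambda_l>0$, the mean value theorem shows that it equals $|h_k-h_l|+2\min\{|\lambda_k|,|\lambda_l|\}h'(\lambda)$ for an intermediate $\lambda$. By (10), this is at most $|h_k-h_l|+2\zeta$.
- The last sum in (6) is at most $2m\zeta$.

The right side of (6) is therefore at most $\mathcal D(h_1,\dots,h_m)+K\zeta$.

The matrix $Q$ has at most $p$ positive and at most $q$ negative eigenvalues. So $(h_k)$ lies in a box with at most $p$ sides $[0,1]$, at most $q$ sides $[-1,0]$, and all other sides $\{0\}$. The convex function $\mathcal D$ is maximized at a vertex of this box, where it is at most $D$.

(b) The ranges of $U$ and $V$ are orthogonal and $h$ is odd, so $h(Q)=h(VV^\top)-h(UU^\top)$. Also $Q(g)=UEE^\top U^\top-VE^\top EV^\top$. The inner product is therefore
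$$-\operatorname{tr}\big(E^\top U^\top h(UU^\top)UE\big)-\operatorname{tr}\big(EV^\top h(VV^\top)VE^\top\big).$$
By (10), $U^\top h(UU^\top)U\succeq U^\top U-\zeta^5I$, and the same holds for $V$. ∎

The points $z_t$ form a Markov chain. From $z$, it moves to $x=z+s\xi$ and then to $z'=x-b$.

**Lemma 7.** There is a constant $K_\zeta$ such that, for all $z$,
$$\mathbb E\Phi(z')\le\Phi(z)+(1+\epsilon)(\Gamma_*+K\zeta)\|z\|^{2\epsilon}+K_\zeta .$$

*Proof.* The drift is bounded on bounded sets. So it suffices to take any sequence with $R=\|z\|\to\infty$ and show that, along a subsequence,
$$\limsup\frac{\mathbb E\Phi(z')-\Phi(z)}{(1+\epsilon)R^{2\epsilon}}\le\Gamma_*+K\zeta .\tag{12}$$
We suppress the sequence index and write $z=(U,V)$. Pass to a subsequence on which $z/R\to\hat x=(\hat U,\h at V)$, and on which $U^\top V/R$ either converges or tends to infinity in norm.

*Step 1: the noise.* We have
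$$\mathbb E\Phi(x)-\Phi(z)=\frac12\int_0^{s^2}\mathbb E\operatorname{Lap}\Phi(z+\sqrt u\,\xi)\,du .$$
By homogeneity and dominated convergence,
$$R^{-2\epsilon}\big(\mathbb E\Phi(x)-\Phi(z)\big)\to\tfrac{s^2}2\operatorname{Lap}\Phi(\hat x).\tag{13}$$

*Step 2: the gradient step.* Let
$$I=\frac{\Phi(z')-\Phi(x)}{(1+\epsilon)R^{2\epsilon}},\qquad\Xi=Q(z')-Q(x).$$
Apply the mean value theorem to $\Theta$ between $(Q(x),\|x\|^2)$ and $(Q(z'),\|z'\|^2)$. By (8) and (11), at an intermediate point $(Q_*,\nu_*)$,
$$I\le(\nu_*/R^2)^\epsilon\big[\langle h(Q_*/\nu_*),\Xi\rangle-2\zeta\bar\omega+K\zeta\big].\tag{14}$$
The eigenvalues of $Q_*/\nu_*$ lie in $[-1,1]$, so the inner product is at most $\|\Xi\|_*\le P$. Hence $I\le K(1+\|\xi\|)$, and the reverse Fatou lemma gives $\limsup\mathbb EI\le\mathbb E\limsup I$. For fixed $\xi$ and a fixed sample of clients, $\nu_*/R^2\to1$ and $Q_*/\nu_*\to Q(\hat x)$.

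If $\|U^\top V\|/R\to\infty$, then $\pi(x)\to\infty$ for each fixed $\xi$. By (8) and (14), $I\to-\infty$. The limit in (13) is finite, so (12) holds in this case.

*Step 3: near the cone $U^\top V=0$.* Suppose now that $U^\top V/R$ converges. Then $\hat U^\top\hat V=0$. By (13) and Lemma 6(a), the noise contributes at most $s^2D+K\zeta$ to (12).

Let $e_i=\lim f_i(z)/R$ and $J_i=f_i'(\hat x)$. Since $f_i$ is quadratic, uniformly in $\|\delta\|\le\rho$,
$$\big(f_i(x+\delta)-y_i\big)/R\to e_i+sJ_i\xi+J_i\delta .\tag{15}$$
Injectivity of $\mathcal L_i$ and compactness of the unit sphere give $\|J_i\|_{\rm op}\ge c$. Let $u_i$ be a top left singular vector of $J_i$. Call $\xi$ *good* if
$$|\langle u_i,e_i+sJ_i\xi\rangle|\ge\zeta\quad\text{for all }i .$$
Each inner product is Gaussian with variance at least $c$, so $\xi$ is good with probability at least $1-K\zeta$. For every $\xi$, (14) gives $\limsup I\le P+K\zeta$.

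Fix a good $\xi$ and a sample of clients. Choose a subsequence that attains $\limsup I$ and on which all $\delta_i$, $b_i$ and $\omega_i\in[0,\infty]$ converge. If $\lim\omega_i\ge SP/\zeta$ for some sampled client, then (14) gives $\limsup I\le-P+K\zeta$.

Otherwise every sampled client has $\lim\omega_i<SP/\zeta$ and $\|r_i\|/R\ge\zeta-o(1)$. Then $w_i=\omega_i/\|r_i\|^2\to0$. So clipping is eventually active, which gives $\|b_i\|=a$ and $\delta_i=(\rho/a)b_i$. Moreover,
$$\|w_iRr_i\|=\frac{\omega_iR}{\|r_i\|}\le K\zeta^{-2}.$$
Since $f_i'(x+\delta_i)/R\to J_i$, the limit of $b_i$ has the form $(\hat VE_i^\top,\hat UE_i)$ with $\|E_i\|\le K\zeta^{-2}$. The limit of $b$ has the same form. By Lemma 2,
$$\Xi=Q(b)+\frac{2\rho}{aS}\sum_iQ(b_i).$$
Lemma 6(b) and (14) now give
$$\limsup I\le-\lim\|b\|^2-2a\rho+K\zeta .\tag{16}$$
Dropping $\|b\|^2$ and averaging proves (12) with $\Gamma_*=s^2D-2a\rho$.

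*Step 4: common inputs.* Under Assumption 2, it remains to show that $\lim\|b\|=a$ in (16). Now $J_i=J$ and $e:=e_i+sJ\xi$ do not depend on $i$. By (15), each limiting $\delta_i$ maximizes $\|e+J\delta\|$ over $\|\delta\|\le\rho$.

This maximizer is unique. For $\rho=0$ that is trivial. For $\rho>0$, the trust-region optimality conditions [25] say that a maximizer satisfies
$$(\kappa I-J^\top J)\delta=J^\top e\quad\text{for some }\kappa\ge\|J\|_{\rm op}^2,$$
and that it is unique if the inequality is strict. Since $\xi$ is good, $J^\top e$ has a nonzero component in the top eigenspace of $J^\top J$. So the inequality is strict.

Thus all $r_i/R$ have the same nonzero limit $r$. Each limiting $b_i$ is a positive multiple of $J^\top r$ and has norm $a$. They therefore coincide, and $\lim\|b\|=a$. ∎

### D. Analysis of Algorithm 1

*Proof of Theorem 2.* By (9) and Jensen's inequality, $\mathbb E\|z_t\|^{2\epsilon}\le(K(1+t))^\epsilon$. Summing Lemma 7 gives
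$$\limsup_{T\to\infty}\frac{\mathbb E\Phi(z_T)}{T^{1+\epsilon}}\le K^\epsilon\big(\max\{\Gamma_*,0\}+K\zeta\big).$$
Also $\Phi\ge m^{-\epsilon}\|Q\|_*^{1+\epsilon}$. Apply Jensen's inequality, let $\zeta\to0$, and use Lemma 2(a). This yields
$$\limsup_{T\to\infty}\frac{\mathbb E\|Q(x_T)\|_*}T\le\max\{\Gamma_*,0\}.\tag{17}$$

By (9), $\sum_{t\le T}\mathbb E\pi(x_t)\le KT$. So some $t\in[T-T^{3/4},T]$ has $\mathbb E\pi(x_t)\le KT^{1/4}$. Since $\|U^\top V\|^2\le\pi(x)(1+\|x\|)^3$, Cauchy–Schwarz gives
$$\mathbb E\|U_t^\top V_t\|\le\big(\mathbb E\pi(x_t)\big)^{1/2}\big(\mathbb E(1+\|x_t\|)^3\big)^{1/2}\le KT^{7/8}.$$
By (9) and Lemma 2(b),
$$\mathbb E\|x_T\|^2\le\mathbb E\|x_t\|^2+KT^{3/4}\le\mathbb E\|Q(x_t)\|_*+o(T).$$
With (17), this proves the upper bound. Theorem 1 then gives (5).

Suppose $\Gamma_*<0$, and choose $\zeta$ with $\Gamma_*+K\zeta<0$. Let $W(x)$ be the mean of $\Phi(x-b)$ over the sample of clients. It is nonnegative and bounded on balls. By Lemma 7, its drift under the chain $(x_t)$ is at most $-1$ outside a ball and is bounded inside it.

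The transition density is a mixture of Gaussians centered within distance $a$ of $x$. So the chain is Lebesgue-irreducible and aperiodic, and balls are small sets. Under these conditions the drift inequality implies positive Harris recurrence and convergence in total variation from every starting point [26, Thms. 11.3.4 and 13.3.3]. ∎

*Proof of Theorem 3.* By (5) and (7),
$$\Gamma T+\Psi(x_0)\le\mathbb E\Psi(x_T)\le\mathbb E\|x_T\|^2=\Gamma T+o(T).\tag{18}$$
In particular, $\|x_T\|^2-\Psi(x_T)$ is nonnegative and is $o(T)$ in $L^1$. It suffices to prove the limit theorem for $\Psi(x_t)$.

Choose measurably a matrix $A^{(t)}\in\mathcal A$ attaining $\Psi(z_t)$, and put
$$\mu_t=2s\langle A^{(t)},Q(z_t,\xi_t)\rangle,\qquad\mathcal R_t=\Psi(x_{t+1})-\Psi(x_t)-\mu_t .$$

*The variance.* Given the past, $\mu_t$ is a centered Gaussian with variance $4s^2\mathcal V_t$. Here $\mathcal V_t=\|A^{(t)}U\|^2+\|A^{(t)}V\|^2$ and $(U,V)=z_t$. Every $A\in\mathcal A$ satisfies $\pm A\preceq A^2\preceq I$, so
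$$\Psi(z_t)\le\mathcal V_t\le\|z_t\|^2 .$$
We also have $|\Psi(z_t)-\Psi(x_t)|\le P$ and $\mathbb E\|z_t\|^2\le\mathbb E\|x_{t+1}\|^2$. Hence (18) gives
$$\mathbb E|\mathcal V_t-\Psi(x_t)|=o(t).\tag{19}$$

*The drift.* By (7), $\mathbb E_t\mathcal R_t\ge\Gamma$. So (18) implies
$$\sum_{t<T}\mathbb E|\mathbb E_t\mathcal R_t-\Gamma|=o(T).$$
Using $A^{(t)}$ in the maximum that defines $\Psi(x_{t+1})$ gives $\mathcal R_t\ge-P-s^2\|\xi_t\|^2$. Therefore $\sum_{t<T}\mathbb E|\mathcal R_t|=O(T)$.

Also $|\mathcal R_t|\le K(1+\|x_t\|)(1+\|\xi_t\|^2)$, so (9) gives $\sum_{t<T}\mathbb E|\mathcal R_t|^3=O(T^{5/2})$. By Cauchy–Schwarz, $\sum_{t<T}\mathbb E\mathcal R_t^2=O(T^{7/4})$. Doob's inequality now yields
$$\frac1T\max_{k\le T}\Big|\sum_{t<k}(\mathcal R_t-\Gamma)\Big|\to0\quad\text{in probability}.\tag{20}$$

*The limit.* Define
$$Y^T(\tau)=\frac1{s^2T}\sum_{t<\lfloor T\tau\rfloor}(\Gamma+\mu_t).$$
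By (20), $Y^T(\tau)-\Psi(x_{\lfloor T\tau\rfloor})/(s^2T)\to0$ in probability, uniformly on bounded intervals. On such intervals:

- The drift of $Y^T$ converges uniformly to $\Delta\tau$.
- By (19), its predictable quadratic variation differs from $4\int_0^\tau|Y^T|$ by a term that tends to zero uniformly in probability.
- By (9), $\sum_t\mathbb E\mu_t^4$ and $\sum_t\mathbb E\mathcal V_t^2$ are $O(T^3)$. So the largest jump of $Y^T$ tends to zero in $L^2$, and that of its predictable quadratic variation tends to zero in $L^1$.

The equation $dY=\Delta\,d\tau+2\sqrt{|Y|}\,dB$ has continuous coefficients and is well posed by the Yamada–Watanabe theorem. These are the hypotheses of the diffusion approximation theorem [27, Ch. 7, Thm. 4.1], which gives $Y^T\Rightarrow Y$. The law of $Y_1$ is $\chi^2_\Delta$, and Lemma 1 gives the claim about $\Lambda$. ∎

*Proof of Proposition 1.* A singular value decomposition of $U^\top V$ provides a pair with $Q=0$. By Lemma 2(b), this pair has $\|x\|^2=2\|U^\top V\|_*$, and rebalancing does not increase the norm.

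At a balanced point, therefore, $\pi(x)\ge c\|x\|-K$. By (8), there is $c_0>0$ such that
$$\|x-b\|^2+s^2d\le(\|x\|-c_0)^2$$
for all balanced $x$ outside a ball. Take $\kappa=c_0/s^2$. Gaussian concentration gives, for such $x$,
$$\mathbb Ee^{\kappa\|x-b+s\xi\|}\le e^{\kappa(\|x\|-c_0)+\kappa^2s^2/2}=e^{-c_0^2/(2s^2)}e^{\kappa\|x\|}.$$
Inside the ball the left side is bounded. Hence $\sup_T\mathbb Ee^{\kappa\|x_T\|}<\infty$, and Lemma 1 completes the proof. ∎
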